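\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Soft}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Unrolled ISTA of bounded depth for ill-posed inverse problems:\\ Optimal error bounds for $\Psi$DONet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the networks obtained by unrolling the Iterative Soft Thresholding Algorithm (ISTA) for an inverse problem with a compact injective operator and a sparse solution. Existing guarantees reach an error of the order of the noise level $\delta$ with a number of layers that grows at least like $\log(1/\delta)$. We show that this growth can be removed. With one step size and one nonnegative threshold per layer, a network whose depth depends neither on $\delta$ nor on the discretization has error $O(\delta)$, with a constant arbitrarily close to the best one achievable by any method. For the undiscretized problem and small noise, its output is exactly the least squares solution on the unknown support. For the $\Psi$DONet of Bubba et al., we also lower the bound on the optimal mean square error under Gaussian noise from $O(\sigma^{2/3})$ to $O(\sigma^2)$, with the Bayes optimal constant for spike-and-slab priors. Our case study is limited-angle tomography, where we prove that ISTA with constant parameters needs $\delta^{-1+o(1)}$ layers at high resolution.
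\end{abstract}

\section{Introduction}

Many imaging problems ask for a function $u^\dagger$ given a noisy version $m$ of $Au^\dagger$, where the operator $A$ is compact and injective. A standard example is limited-angle computed tomography (LA-CT), in which $A$ is the restricted Radon transform
\begin{equation}\label{eq:radon}
R_\Gamma u(s,\omega)=\int_\R u(s\omega^\perp+t\omega)\,dt,\qquad \omega=(\cos\phi,\sin\phi),\quad |\phi|\le\Gamma<\pi/2 .
\end{equation}
Although the inverse of $A$ is unbounded, sparsity restores stability. If the sequence $w^\dagger$ of wavelet coefficients of $u^\dagger$ has finite support and the noise has norm at most $\delta$, then $\ell^1$ regularization has error $O(\delta)$ \cite{FG}. The regularized solution can be computed by ISTA \cite{DDD,BL}, and $N$ steps of this algorithm form a neural network with $N$ layers \cite{GL}:
\begin{equation}\label{eq:net}
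w^{(0)}=0,\qquad w^{(n)}=\Soft_{\gamma_n}\big(w^{(n-1)}+\alpha_n(b-Z_nw^{(n-1)})\big),\quad n=1,\dots,N .
\end{equation}
Here $b$ is the backprojected datum, $Z_n$ approximates the discretized normal operator within a tolerance $\rho$, and $\Soft_\gamma$ applies $x\mapsto\sign(x)\max\{|x|-\gamma,0\}$ to each coordinate.

Bubba, Galinier, Lassas, Prato, Ratti and Siltanen \cite{B} built the convolutional network $\Psi$DONet on \eqref{eq:net}. Their convergence theorem \cite[Theorem 2.6]{B} takes constant parameters and gives
\begin{equation}\label{eq:old}
\|w^{(N)}-w^\dagger\|\le c_5\,\delta\qquad\text{for}\quad N=\log_a\delta,\quad \rho=\delta/N,
\end{equation}
where $a<1$ depends on the discretization. They deduce that, under Gaussian noise of variance $\sigma^2$, the optimal $\Psi$DONet has mean square error $O(\sigma^{2/3})$ \cite[Proposition 4.3]{B}. The later study \cite{BRS} develops the microlocal interpretation of the network and refers to \cite{B} for its convergence.

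Other approaches also lead to a logarithmic depth. Decreasing thresholds give linear convergence under restricted eigenvalue or coherence conditions \cite{XZ,CLWY}. Restarted primal-dual iterations give networks of depth $O(\log(1/\delta))$ under an approximate sharpness condition \cite{Col}. The linear rate is known to be optimal in a class of unrolled networks whose iterates never leave the true support \cite{ALISTA}. Faster convergence has been obtained by modifying the iteration: \cite{Hyper} uses momentum, support selection and parameters adapted to each instance, while pursuit methods such as \cite{Fou} solve linear systems on supports selected from the data. On the statistical side, \cite{RBHR} proves minimax rates for the exact $\ell^1$ minimizer under random sampling, and \cite{KSCE} shows that unrolled networks with learned denoisers match Bayesian message passing for random matrices.

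In this paper we keep the iteration \eqref{eq:net} and the assumptions of \cite{B}. We only let the scalars $\alpha_n,\gamma_n\ge0$ vary with the layer, as they already do in the implementations of $\Psi$DONet. Our main result, Theorem \ref{thm:main}, replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
\|w^{(N)}-w^\dagger\|\le(c_S+\tau)\,\delta+C\rho ,
\end{equation}
with $N$ and $C$ independent of $\delta$, of $\rho$ and of the discretization. Here $\tau>0$ is arbitrary, and $c_S$ is the best constant available to a method that is told the support $S$ of $w^\dagger$. One network serves all solutions whose nonzero coefficients have index at most $r$ and modulus in $[1/r,r]$; its depth depends on $r$ and $\tau$. If no such $r$ is known, the constant $c_S$ is still attained with a depth that diverges as slowly as we please (Corollary \ref{cor:main}). To our knowledge, neither the bounded depth nor the optimal constant was previously available for \eqref{eq:net}.

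The key idea is that layers with zero threshold can reflect the iterate about the solution. A shrinkage performed after a reflection acts in the opposite direction, so successive shrinkages can cancel. In infinite dimension an exact reflection is not available, but the cancellation can still be made exact by taking the thresholds proportional to the coefficients of a characteristic polynomial. The same idea gives the exact small-noise asymptotics of the loss of the optimal $\Psi$DONet (Theorem \ref{thm:bayes}). Like \cite[Proposition 4.3]{B}, these results concern the existence of good parameters and not their training. The constants $N$ and $C$ in \eqref{eq:new} are not explicit and may be very large.

The paper proceeds as follows. Section \ref{sec:back} fixes the setting and records what a constant step size achieves. Section \ref{sec:main} constructs the networks and proves \eqref{eq:new}. Section \ref{sec:psi} treats $\Psi$DONet under Gaussian noise, Section \ref{sec:ct} turns to LA-CT, and Section \ref{sec:concl} concludes. Two proofs are deferred to the appendices.

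\section{Theoretical background}\label{sec:back}

We first introduce the notation and the benchmarks against which the networks will be measured.

\subsection{Sparse solutions and the oracle estimator}

Let $A:X\to Y$ be a compact injective operator between real Hilbert spaces with orthonormal bases $\{\psi_I\}_{I\in\N}$ and $\{\varphi_j\}_{j\in\N}$. We identify $X$ with $\ell^2(\N)$ through the first basis, and write $\|\cdot\|$ for Hilbert and operator norms. For $p,q\in\N\cup\{\infty\}$, let $\mathbb P_p$ and $\mathbb Q_q$ be the orthogonal projections onto the spans $W_p$ and $Y_q$ of the first $p$ and $q$ basis vectors. Put
\[
A_{p,q}=\mathbb Q_qA\mathbb P_p,\qquad K^{p,q}=A_{p,q}^*A_{p,q},\qquad K=A^*A .
\]
By compactness, $K^{p,q}\to K$ in norm as $p,q\to\infty$, and $K^{p,q}\to K^{p,\infty}$ in norm as $q\to\infty$. Compactness is implicit in \cite[Theorem 2.6]{B}, which requires for each small $\delta$ a finite $q$ with $\|(I-\mathbb Q_q)A\|=O(\delta)$.

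Let $w^\dagger\in W_p$ have finite support $S$, and let $m=Aw^\dagger+\epsilon$ with $\|\epsilon\|\le\delta$. In \eqref{eq:net} we take
\[
b=A_{p,q}^*m=K^{p,q}w^\dagger+\eta,\qquad \eta=A_{p,q}^*\epsilon,\qquad \|Z_n-K^{p,q}\|\le\rho .
\]
The operators $Z_n$ need not be symmetric and may change with $n$. A layer with $\alpha_n=\gamma_n=0$ is the identity, so a network can always be padded to a larger depth.

We denote by $\Pi_S$ the coordinate projection onto $\R^S\subset\ell^2$. For an operator $M$, we write $M_S$ for $\Pi_SM$ restricted to $\R^S$, and $M_S^{-1}$ for the inverse of this matrix. When $K^{p,q}_S$ is invertible, the \emph{oracle estimator} is the least squares solution on the true support:
\begin{equation}\label{eq:oracle}
w^o=w^\dagger+(K^{p,q}_S)^{-1}\Pi_S\eta,\qquad \|w^o-w^\dagger\|\le\|(K^{p,q}_S)^{-1}\|^{1/2}\,\delta .
\end{equation}
It is a classical benchmark in statistics \cite{FL}. We set $c_S=\|K_S^{-1}\|^{1/2}$, with $c_\emptyset=0$.

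\begin{rem}\label{rem:sharp}
No method improves on $c_S$ uniformly near $w^\dagger$. Indeed, choose $v\in\R^S$ with $\|Av\|=1$ and $\|v\|=c_S$. Both vectors $w^\dagger\pm\delta v$ are compatible with the datum $m=Aw^\dagger$, so any reconstruction from $m$ is at distance at least $c_S\delta$ from one of them.
\end{rem}

\subsection{ISTA with a constant step size}

The following statement is a version of \eqref{eq:old} with constants independent of the discretization. It combines the density argument of \cite{FG} with the continuation idea of \cite{XZ,CLWY}, and serves only for comparison.

\begin{proposition}\label{prop:const}
Let $L\ge\|K\|$ and let $S$ be finite. There are $q_0\in\N$ and $c\ge1$ with the following property. Suppose that $w^\dagger\in W_p$ has support $S$ and norm at most $M$, that $q\ge q_0$ and $\alpha_n=1/L$, and that $\gamma>0$ satisfies
\[
2(\|A\|\delta+2M\rho)/L\le\gamma\le M/c .
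\]
Then $\|w^{(N)}-w^\dagger\|\le c\gamma$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\gamma_n=\gamma$ and $N\ge10M/\gamma$;
\item[(ii)] $\gamma_n=\max\{\gamma,a^nM/c\}$ and $N\ge\log_a(c\gamma/M)$, where $a=(1+\frac1{4c})^{-1/2}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:A}. With short steps, the logarithm in (ii) cannot be removed in general. If $K$ is diagonal, $w^\dagger$ is the first basis vector, $b=Kw^\dagger$, $Z_n=K$ and $\alpha_n\le1/L<1/\|K\|$, then induction gives $1-w^{(N)}_1\ge(1-K_{11}/L)^N$ for all nonnegative thresholds. We will therefore use long steps.

\section{ISTA and networks of bounded depth}\label{sec:main}

Until Theorem \ref{thm:main}, all the layers use one bounded self-adjoint operator $Z_n=G$, and $b=Gw^\dagger+\eta$. We write the iterate as $w^\dagger+h$ and call $h$ the error. The vector $s=\sign(w^\dagger)$ is supported in $S$.

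\subsection{A polynomial interpretation of the layers}

We call a polynomial $F$ \emph{admissible} if $F(x)=\prod_{i=1}^k(1-\alpha_ix)$ with $k\ge1$ and all $\alpha_i>0$, and we put $F^\flat(x)=(1-F(x))/x$. The \emph{block} $[F,\gamma]$ consists of $k$ layers with step sizes $\alpha_1,\dots,\alpha_k$ and thresholds $0,\dots,0,\gamma$. A layer with zero threshold sends $h$ to $(I-\alpha G)h+\alpha\eta$. By induction on $k$, the block acts as
\begin{equation}\label{eq:block}
w^\dagger+h\ \longmapsto\ \Soft_\gamma(w^\dagger+v),\qquad v=F(G)h+F^\flat(G)\eta .
\end{equation}
Encoding step sizes by the roots of a polynomial is the classical idea behind Richardson's method \cite{Young}; see \cite{AMMG,TW} for learned step sizes in unrolled networks. The effect of the threshold is read off from its definition. If
\begin{equation}\label{eq:lock}
|v_I|\le\gamma\quad(I\notin S),\qquad |v_I|+\gamma\le|w^\dagger_I|\quad(I\in S),
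\end{equation}
then the error after the block is
\begin{equation}\label{eq:shrink}
\Pi_Sv-\gamma s .
\end{equation}
Thus the threshold projects onto the unknown support at the price of a bias $-\gamma s$. We want to keep the projection and remove the bias.

\subsection{A working example}

The mechanism is easiest to see for an invertible matrix. This case will also be used in Section \ref{sec:psi}.

\begin{lemma}\label{lem:finite}
Let $G$ be positive definite on $\R^p$ and let $\xi=G^{-1}\eta$. There are admissible polynomials $U$ and $P$, depending only on $G$ and of degrees at most $p$ and $p+1$, with $U(G)=0$ and $P(G)=-I$. The map $\mathcal H_\gamma$ given by two consecutive blocks $[P,\gamma]$ satisfies $\|\mathcal H_\gamma(w)-w\|\le2\sqrt p\,\gamma$ for all $w$, and
\[
\mathcal H_\gamma(w^\dagger+h)=w^\dagger+\Pi_Sh\qquad\text{if}\quad\|h\|+2\|\xi\|\le\gamma\le\tfrac13\min_{I\in S}|w_I^\dagger| .
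\]
\end{lemma}

\begin{proof}
Let $\lambda_1<\dots<\lambda_l$ be the distinct eigenvalues of $G$. Put $U(x)=\prod_i(1-x/\lambda_i)$ and $P(x)=2(1-Mx)U(x)-1$. Choose points $0<x_0<\lambda_1<x_1<\dots<\lambda_l<x_l$. For large $M$ the sign of $P(x_i)$ is $(-1)^{i+1}$. Since $P(0)=1$, all the $l+1$ roots of $P$ are positive.

We have $P(G)=-I$ and $P^\flat(G)=2G^{-1}$, so \eqref{eq:block} reads $v=2\xi-h$. This map is an isometric involution, and $\Soft_\gamma$ moves each vector by at most $\sqrt p\,\gamma$. This proves the first estimate.

Under the last hypothesis, \eqref{eq:lock} holds in the first block, which leaves the error $\Pi_S(2\xi-h)-\gamma s$. In the second block, $v_I=2\xi_I$ outside $S$ and $v_I=h_I+\gamma s_I$ on $S$. Hence \eqref{eq:lock} holds again, and \eqref{eq:shrink} equals $\Pi_Sh$.
\end{proof}

\subsection{On the cancellation of the bias in infinite dimension}\label{sub:inf}

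The depth in Lemma \ref{lem:finite} grows with $p$, and no admissible polynomial satisfies $P(K)=-I$ on $\ell^2$. We look instead for a polynomial that acts as a reflection on finitely many coordinates.

In this subsection $G_0$ is a compact, self-adjoint, nonnegative and injective operator on $W_p$, where $p\le\infty$, and $T$ is a finite nonempty set of indices not exceeding $p$. We use Kronecker's theorem \cite[Chapter XXIII]{HW}: if $\pi,\vartheta_1,\dots,\vartheta_l$ are linearly independent over the rationals, then the points $(k\vartheta_1,\dots,k\vartheta_l)$, with $k\ge k_0$ an integer, are dense modulo $2\pi$ for every $k_0$.

\begin{lemma}\label{lem:poly}
There is a polynomial $R$ with $R(0)=1$ such that
\[
R(G_0)_T=0,\qquad \|R(G_0)\Pi_T\|\le\frac1{4\sqrt{|T|}},
\]
and such that $R_y=(R-y)/(1-y)$ is admissible for every $y\in[-\frac12,\frac12]$.
\end{lemma}

\begin{proof}
Let $\lambda_1,\lambda_2,\ldots>0$ be the distinct eigenvalues of $G_0$. For $L>\|G_0\|$ put $\vartheta_i(L)=2\arcsin\sqrt{\lambda_i/L}$. Suppose that a finite integer relation $n_0\pi+\sum_in_i\vartheta_i(L)=0$ holds for all $L$. Expanding in powers of $L^{-1/2}$ gives $n_0=0$ and $\sum_in_i\lambda_i^{j+1/2}=0$ for all $j\ge0$, so every $n_i$ vanishes by the Vandermonde determinant. By analyticity, each nontrivial relation therefore holds for at most countably many $L$. We fix an $L$ for which none holds.

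By Kronecker's theorem there are integers $k_1<k_2<\cdots$ with $|\cos(k_n\vartheta_i)|\le1/n$ for all $i\le n$. Let $Q_n(x)$ be the Chebyshev polynomial of degree $k_n$ evaluated at $1-2x/L$. Then
\[
Q_n(0)=1,\qquad |Q_n|\le1\ \text{on }[0,L],\qquad Q_n(\lambda_i)=\cos(k_n\vartheta_i)\to0 .
\]
Since $G_0$ is compact and injective, its eigenvectors for the $\lambda_i$ span a dense subspace. Hence $Q_n(G_0)\to0$ strongly, and $\|Q_n(G_0)\Pi_T\|\to0$.

Next we correct $Q_n$. Let $\mathcal V$ be the space of the matrices $f(G_0)_T$, where $f$ is a polynomial with $f(0)=0$. It is finite-dimensional, hence closed. It contains $I-Q_n(G_0)_T$, which tends to $I$. So it contains $I$, and therefore also $Q_n(G_0)_T$. Applying a fixed linear right inverse of $f\mapsto f(G_0)_T$, defined on $\mathcal V$, we obtain polynomials $f_n$ of bounded degree with
\[
f_n(0)=0,\qquad f_n(G_0)_T=Q_n(G_0)_T,\qquad \max_{[0,L]}|f_n|\to0 .
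\]
For large $n$, the polynomial $R=Q_n-f_n$ has degree $k_n$ and satisfies the two displayed conditions of the lemma, and $|f_n|<\frac12$ on $[0,L]$. There are $k_n+1$ points of $[0,L]$ at which $Q_n$ takes the values $\pm1$ alternately. For $|y|\le\frac12$, the polynomial $R-y$ has the same strict signs at these points. All its $k_n$ roots thus lie in $(0,L)$.
\end{proof}

Fix such an $R$ and put $P=R_{1/2}=2R-1$, so that $P(G_0)_T=-I$. The operator $G$ in the layers will only be close to $G_0$. Then $B_S=P(G)_S$ is only close to $-I$, and two shrinkages no longer cancel. To restore the cancellation, define
\begin{equation}\label{eq:chi}
\chi(x)=\prod_{\emptyset\ne S\subset T}\det(xI-B_S)^2=\sum_{j=0}^dt_jx^{d-j},\qquad d=|T|\,2^{|T|} .
\end{equation}
The degree $d$ is even and $t_0=1$. For $G=G_0$ we have $\chi(x)=(x+1)^d$, so that $t_j=\binom dj$ is positive. This is why the $t_j$ can be used as thresholds. Given $\gamma>0$, the \emph{cycle} of an admissible polynomial $F$ is the sequence of blocks
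\[
[F,\gamma],\ [P,t_1\gamma],\ \dots,\ [P,t_d\gamma].
\]

\begin{lemma}\label{lem:cycle}
There is $c\in(0,1]$, depending only on $G_0$, $T$ and $R$, such that for $\|G-G_0\|\le c$ all the $t_j$ are positive and the following holds. Let $S\subset T$, let $|w_I^\dagger|\ge2^{d+2}\gamma$ on $S$, and let $v=F(G)h+F^\flat(G)\eta$. If $\|v\|+\|\eta\|\le c\gamma$, then the cycle of $F$ transforms the error $h$ into
\begin{equation}\label{eq:cycle}
h^+=B_S^d\,\Pi_Sv+\sum_{j=0}^{d-1}B_S^j\,\Pi_SP^\flat(G)\eta .
\end{equation}
\end{lemma}

\begin{proof}
Condition \eqref{eq:lock} holds in the first block, which leaves the error $h_0=\Pi_Sv-\gamma s$. For $1\le j\le d$ define
\[
v_j=P(G)h_{j-1}+P^\flat(G)\eta,\qquad h_j=\Pi_Sv_j-t_j\gamma s .
\]
By \eqref{eq:shrink}, the $h_j$ are the errors after the remaining blocks, provided that
\begin{equation}\label{eq:margin}
t_j>0,\qquad |(v_j)_I|\le t_j\gamma\quad(I\notin S),\qquad |(v_j)_I|+t_j\gamma\le2^{d+2}\gamma\quad(I\in S).
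\end{equation}

Consider first the case $G=G_0$ and $v=\eta=0$. Then $B_S=-I$ and $t_j=\binom dj$, and Pascal's rule gives
\[
h_j=-\gamma\binom{d-1}{j}s,\qquad v_j=\gamma\binom{d-1}{j-1}\big(s-2R(G_0)s\big).
\]
By Lemma \ref{lem:poly}, the vector $R(G_0)s$ vanishes on $T$ and has norm at most $\frac14$. Hence $|(v_j)_I|\le t_j\gamma/2$ outside $S$, and $|(v_j)_I|+t_j\gamma\le2^{d+1}\gamma$ on $S$. So \eqref{eq:margin} holds with a factor two to spare.

For each of the finitely many pairs $(S,s)$, the numbers $t_j$ and the vectors $v_j/\gamma$ are norm-continuous functions of $(G,v/\gamma,\eta/\gamma)$ alone. Therefore \eqref{eq:margin} persists under the hypotheses of the lemma if $c$ is small.

Solving the recursion, we find that $h_d$ equals the right-hand side of \eqref{eq:cycle} minus
\[
\gamma\sum_{j=0}^dt_jB_S^{d-j}s=\gamma\,\chi(B_S)s .
\]
This term vanishes by the Cayley--Hamilton theorem.
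\end{proof}

Neither $\gamma$ nor $s$ appears in \eqref{eq:cycle}. We can thus run a linear iteration on the unknown support, and choose it so that it terminates.

\subsection{A convergence result at bounded depth}

For $r\in\N$ let
\[
\Sigma_r=\{w\in W_r:\ 1/r\le|w_I|\le r\ \text{whenever}\ w_I\ne0\}.
\]
These sets increase with $r$, and every finitely supported sequence belongs to one of them.

\begin{proposition}\label{prop:core}
Let $G_0$ be an operator on $W_p$ as in Section \ref{sub:inf}, and let $r\in\N$. There are $N\in\N$ and $C,c_*>0$ with the following property. For every self-adjoint $G$ with $\Delta:=\|G-G_0\|\le c_*$ there are parameters $\alpha_n,\gamma_n\in[0,C]$, $1\le n\le N$, such that
\begin{equation}\label{eq:core}
\|w^{(N)}-w^\dagger-G_S^{-1}\Pi_S\eta\|\le C\,\Delta\,\|\eta\|
\end{equation}
for all $w^\dagger\in\Sigma_r\cap W_p$ and all $\eta\in W_p$ with $\|\eta\|\le c_*$.
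\end{proposition}

\begin{proof}
\emph{The network.} Let $T=\{1,\dots,\min(p,r)\}$, let $R,P,d,c$ be as above, and put $\gamma=2^{-d-2}/r$ and $l=d/2$. We restrict $\Delta$ so that $\Delta\le c$, $\|R(G)_T\|\le\frac12$ and $G_T\ge\frac12(G_0)_T$.

As $S$ runs over the nonempty subsets of $T$, list with multiplicity the eigenvalues $y_1,\dots,y_l$ of the symmetric matrices $R(G)_S$ and the eigenvalues $\kappa_1,\dots,\kappa_l$ of the matrices $G_S$. Then $|y_i|\le\frac12$, and the $\kappa_i$ are bounded below by a positive constant. The network consists of the cycles of $F_0,F_1,\dots,F_d$, in this order, where
\[
F_0(x)=(1-x/\|G_0\|)^k,\qquad F_i=R_{y_i},\qquad F_{l+i}(x)=1-x/\kappa_i\qquad(1\le i\le l),
\]
and $k$ is fixed below. The number of layers does not depend on $G$. Since $R>\frac12$ near the origin, the roots of the $R_{y_i}$ stay away from zero. Hence the step sizes are bounded uniformly in $G$, and so are the thresholds by \eqref{eq:chi}.

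\emph{Lemma \ref{lem:cycle} applies to every cycle.} Let $v^i$ be the vector $v$ of the cycle of $F_i$, and let $h^i$ be the error after this cycle. There is $C_1\ge1$, independent of $k$ and $G$, such that
\[
\|v^i\|+\|\eta\|\le C_1(\|h^{i-1}\|+\|\eta\|),\qquad \|h^i\|+\|\eta\|\le C_1(\|v^i\|+\|\eta\|).
\]
The first inequality holds for $1\le i\le d$, and the second whenever \eqref{eq:cycle} holds for the cycle of $F_i$. By induction, it suffices to ensure that
\begin{equation}\label{eq:start}
\|v^0\|+\|\eta\|\le c\gamma C_1^{-2d},\qquad\text{where}\quad v^0=-F_0(G)w^\dagger+F_0^\flat(G)\eta .
\end{equation}
Since $G_0$ is injective, $F_0(G_0)\to0$ strongly as $k\to\infty$, hence uniformly on bounded subsets of $\R^T$. Fix $k$ with $\|F_0(G_0)w^\dagger\|\le\frac12c\gamma C_1^{-2d}$ on $\Sigma_r\cap W_p$. Then \eqref{eq:start} holds if $c_*$ is small enough. In particular every $h^i$ lies in $\R^S$. From now on, the constants implied by $O(\cdot)$ depend only on $G_0$ and $r$.

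\emph{The cycles of $F_1,\dots,F_l$ remove the initial error.} By \eqref{eq:cycle},
\[
h^i=B_S^d\,\frac{R(G)_S-y_iI}{1-y_i}\,h^{i-1}+O(\|\eta\|),\qquad1\le i\le l .
\]
Since $B_S=2R(G)_S-I$, the matrices in this recursion commute. Their product is zero, because all the eigenvalues of $R(G)_S$ occur among the $y_i$. Hence $h^l=O(\|\eta\|)$, and all the later vectors $v^i$ and $h^i$ are $O(\|\eta\|)$ as well.

\emph{The remaining cycles lead to the oracle.} We have $B_S=-I+O(\Delta)$, and $d$ is even. Therefore $B_S^d=I+O(\Delta)$ and $\sum_{j<d}B_S^j=O(\Delta)$, so that \eqref{eq:cycle} becomes $h^{l+i}=\Pi_Sv^{l+i}+O(\Delta\|\eta\|)$. With $h^o=G_S^{-1}\Pi_S\eta$, this reads
\[
h^{l+i}-h^o=(I-G_S/\kappa_i)(h^{l+i-1}-h^o)+O(\Delta\|\eta\|),\qquad1\le i\le l .
\]
The product of the matrices $I-G_S/\kappa_i$ is zero. Thus $h^d-h^o=O(\Delta\|\eta\|)$, which is \eqref{eq:core}.
\end{proof}

The right-hand side of \eqref{eq:core} vanishes with the noise even when $\Delta>0$. This allows us to treat all discretizations at once, and leads to our main result.

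\begin{theorem}\label{thm:main}
Let $A$ be compact and injective, let $r\in\N$ and let $\tau>0$. There are $N,q_0\in\N$ and $C,\delta_0>0$, depending only on $A$, the two bases, $r$ and $\tau$, with the following property. For all $1\le p\le\infty$ and $q_0\le q\le\infty$ there are parameters $\alpha_n,\gamma_n\in[0,C]$, $1\le n\le N$, for which the network \eqref{eq:net} satisfies
\[
\|w^{(N)}-w^\dagger\|\le(c_S+\tau)\,\delta+C\rho
\]
for all $w^\dagger\in\Sigma_r\cap W_p$, all $0\le\delta\le\delta_0$ and all $0\le\rho\le1$. Here $S$ is the support of $w^\dagger$, and the parameters do not depend on $w^\dagger$, $\delta$, $\rho$ or the $Z_n$. If $p=q=\infty$ and $\rho=0$, then $w^{(N)}$ equals the oracle estimator $w^o$.
\end{theorem}

\begin{proof}
Let first $\rho=0$, and note that $\|\eta\|\le\|A\|\delta$. Apply Proposition \ref{prop:core} to $G_0=K$ on $\ell^2$, with $G=K^{p,q}$. Since $K^{p,q}\to K$, there is $p_1$ such that, for all $p,q\ge p_1$ and all $\delta\le c_*/\|A\|$,
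\begin{equation}\label{eq:near}
\|w^{(N)}-w^o\|\le\tau\delta/2 .
\end{equation}
For $p=q=\infty$ we have $\Delta=0$, and so $w^{(N)}=w^o$.

For each of the finitely many $p<p_1$, the iterates stay in $W_p$. We apply Proposition \ref{prop:core} to $G_0=K^{p,\infty}$ on $W_p$, and obtain \eqref{eq:near} for large $q$ and small $\delta$. We then take the worst of these finitely many constants and pad the networks to a common depth.

If $w^\dagger\in W_p$, the matrix $K_S^{p,q}$ does not depend on $p$ and tends to $K_S$ as $q\to\infty$. Only finitely many supports occur. By \eqref{eq:oracle}, after increasing $q_0$ we have $\|w^o-w^\dagger\|\le(c_S+\tau/2)\delta$. This proves the theorem for $\rho=0$.

Finally, the iterates for $\rho=0$ are bounded by a constant $C_2$, because the depth, the step sizes and $b$ are bounded. Let $e_n$ be their distance from the iterates computed with the $Z_n$. Soft thresholding is nonexpansive, so $e_0=0$ and
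\[
e_n\le\big(1+\alpha_n(\|K\|+1)\big)e_{n-1}+\alpha_nC_2\rho .
\]
Hence $e_N\le C\rho$ after increasing $C$.
\end{proof}

Compared with \eqref{eq:old}, neither $N$ nor $q$ has to grow as $\delta\to0$, and $\rho=O(\delta)$ suffices for the rate $O(\delta)$. For $\delta=\rho=0$ the recovery is exact, even with $q_0$ measurements and infinitely many unknowns. The knowledge of $r$ can be traded for an arbitrarily slow growth of the depth.

\begin{corollary}\label{cor:main}
Let functions $p(\delta)$, $q(\delta)$, $\rho(\delta)$ and $\bar N(\delta)$ be given, with $q(\delta)\to\infty$, $\rho(\delta)=o(\delta)$ and $\bar N(\delta)\to\infty$ as $\delta\to0$. There is a choice of networks \eqref{eq:net}, independent of $w^\dagger$ and of depth $N\le\bar N(\delta)$, such that
\[
\limsup_{\delta\to0}\ \sup_{\epsilon,\,Z_n}\ \frac{\|w^{(N)}-w^\dagger\|}{\delta}\le c_S
\]
for every finitely supported $w^\dagger$ that belongs to $W_{p(\delta)}$ for small $\delta$.
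\end{corollary}

\begin{proof}
Let $N_r,q_r,C_r,\delta_r$ be the constants of Theorem \ref{thm:main} for $\tau=1/r$. Use the network of the largest $r\le1/\delta$ such that $N_r\le\bar N(\delta)$, $q_r\le q(\delta)$, $\delta\le\delta_r$ and $C_r\rho(\delta)\le\delta/r$. Each fixed $r$ satisfies these conditions for small $\delta$, so the selected value $r(\delta)$ tends to infinity. Once $w^\dagger\in\Sigma_{r(\delta)}$, the error is at most $(c_S+2/r(\delta))\delta$.
\end{proof}

The conditions on $p$ and $q$ in \cite[Theorem 2.6]{B}, namely $\|w^\dagger-\mathbb P_pw^\dagger\|=O(\delta)$ and $\|(I-\mathbb Q_q)A\|=O(\delta)$, imply those of the corollary. By Remark \ref{rem:sharp}, the constant $c_S$ is optimal.

\begin{rem}
The lower bound on the nonzero coefficients cannot be dropped from Theorem \ref{thm:main}. Let $p=q=\infty$ and $\delta=\rho=0$, and apply a fixed network to the datum of $tw^\dagger$. For small $t>0$, every layer with a positive threshold returns zero. The final error is then $-tF(K)w^\dagger$ for a polynomial $F$ with $F(0)=1$. It is nonzero unless $w^\dagger$ is a finite combination of eigenvectors of $K$.
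\end{rem}

\section{$\Psi$DONet: optimal loss and theoretical results}\label{sec:psi}

We now pass to the probabilistic setting of \cite[Section 4.2]{B}, where the prior is arbitrary and small coefficients are allowed.

\subsection{The network and its loss}

In its operator-based form, a layer of $\Psi$DONet is
\[
w\longmapsto\Soft_{\gamma_n}\big(w+\alpha_n(b-K^{p,q}w)+\beta_n\Lambda_nw\big),
\]
where $\Lambda_n$ is a bank of trainable filters acting on the wavelet subbands and $\alpha_n,\beta_n,\gamma_n$ are trainable scalars \cite[Section 5.3]{B}. For $\beta_n=0$ this is \eqref{eq:net} with $\rho=0$. The filter-based form contains the same networks, with untrained filters. This inclusion is the only property of the architecture used in Theorem \ref{thm:bayes}.

Fix $p<\infty$ and a probability measure $\mu$ on $W_p$. Let $m=A_{p,q}w^\dagger+\epsilon$, where $w^\dagger\sim\mu$ and $\epsilon\sim N(0,\sigma^2I_q)$ are independent. The support $S$ is now random. Denoting by $f_\theta$ the network with $N$ layers and parameters $\theta$, we set
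\[
\mathcal L_N^*=\inf_\theta\,\E\|f_\theta(m)-w^\dagger\|^2,\qquad G=K^{p,q}\ \text{on}\ W_p,\qquad V_q=\E\,\tr G_S^{-1}.
\]
Fix $q_*$ such that $K^{p,q_*}$ is positive definite on $W_p$, and let $q_*\le q<\infty$. Then $K^{p,q_*}\le G\le\|K\|I$. Throughout this section, $o(1)$ refers to $\sigma\to0$ and is uniform in $q$.

\subsection{A sharp convergence result}

We begin with an upper bound in terms of an arbitrary admissible polynomial.

\begin{lemma}\label{lem:upper}
Let $F$ be admissible of fixed degree $n$. It may depend on $q$, provided its roots are bounded away from zero. If $N\ge(n+2)(2p+3)$, then
\[
\mathcal L_N^*\le\sigma^2\big(V_q+\tr G^{-1}\cdot\E\|F(G_S)\|^2+o(1)\big).
\]
\end{lemma}

\begin{proof}
Let $\gamma=t\sigma$ with $t>0$, and use the notation of Lemma \ref{lem:finite}. Apply the block $[U,0]$, which leaves the error $\xi$, and then $\mathcal H_\gamma$. Next, for each factor $1-\alpha x$ of $F$, apply $[1-\alpha x,0]$ followed by $\mathcal H_\gamma$. This takes at most $3p+2+n(2p+3)\le N$ layers.

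Write $\eta=\sigma G^{1/2}g$, where $g\sim N(0,I_p)$ is independent of $w^\dagger$. Below, $C$ is a large constant independent of $q,t,\sigma$ and $w^\dagger$. By the first estimate of Lemma \ref{lem:finite}, the final error is always at most $C\sigma(\|g\|+t)$.

If each $\mathcal H_\gamma$ were replaced by $\Pi_S$, all the errors after the first block would be $O(\sigma\|g\|)$, and the final one would be
\[
h^*=h^o+F(G_S)(\Pi_S\xi-h^o),\qquad h^o=G_S^{-1}\Pi_S\eta .
\]
Put $w_{\min}=\min_{I\in S}|w_I^\dagger|\in(0,\infty]$. By Lemma \ref{lem:finite} and induction, this replacement changes nothing when $C\|g\|\le t$ and $3t\sigma\le w_{\min}$. Hence
\begin{equation}\label{eq:split}
\mathcal L^*_N\le\E\|h^*\|^2+C^2\sigma^2\,\E\Big[(\|g\|+t)^2\big(\mathbf 1_{C\|g\|>t}+\mathbf 1_{w_{\min}<3t\sigma}\big)\Big].
\end{equation}
The last expectation does not depend on $q$. It tends to zero if we let first $\sigma\to0$ and then $t\to\infty$.

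Given $S$, the covariance of $h^o$ and the cross-covariance of $\Pi_S\xi$ and $h^o$ both equal $\sigma^2G_S^{-1}$. So $\Pi_S\xi-h^o$ is uncorrelated with $h^o$, and its mean square norm is at most $\E\|\xi\|^2=\sigma^2\tr G^{-1}$. It follows that
\[
\E\big[\|h^*\|^2\mid S\big]\le\sigma^2\big(\tr G_S^{-1}+\|F(G_S)\|^2\tr G^{-1}\big).
\]
Inserting this into \eqref{eq:split} completes the proof.
\end{proof}

We call $\mu$ a \emph{spike-and-slab prior} if, conditionally on each nonempty support $S$ of positive probability, $w^\dagger$ has a density on $\R^S$. No independence is required. The next lower bound is of a known type, compare \cite{WV}; we include a proof to obtain the uniformity in $q$.

\begin{lemma}\label{lem:lower}
For a spike-and-slab prior, $\inf_f\E\|f(m)-w^\dagger\|^2\ge\sigma^2(V_q-o(1))$, where $f$ ranges over all measurable maps.
\end{lemma}

\begin{proof}
There are finitely many supports, so we may condition on $S\ne\emptyset$. Let $\pi_S$ be the density of $w^\dagger$. Write $w^o=w^\dagger+\sigma z$, where $z\sim N(0,G_S^{-1})$ has density $\varphi$. Then $m=A_{p,q}w^o+m^\perp$, where $m^\perp$ is the component of $\epsilon$ orthogonal to $A_{p,q}\R^S$. The variables $w^\dagger$, $z$ and $m^\perp$ are independent, and
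\[
\sigma^{-1}(f(m)-w^\dagger)=z+a(w^o,m^\perp)
\]
for a measurable function $a$.

The pair $(w^o,z)$ has density $\pi_S(x-\sigma z)\varphi(z)$. Its $L^1$ distance from the product $\pi_S(x)\varphi(z)$ is $\iota=\E\|\pi_S(\cdot-\sigma z)-\pi_S\|_{L^1}$. This is $o(1)$, because translations are continuous in $L^1$ and $G_S^{-1}$ is bounded uniformly in $q$.

Under the product law, $z$ is independent of $a(w^o,m^\perp)$. Anderson's inequality \cite{And} states that $\Pr(\|z+a\|\le t)\le\Pr(\|z\|\le t)$ for a centered Gaussian vector $z$ and any fixed $a$ and $t$. Thus, for every $M>0$,
\[
\sigma^{-2}\E\|f(m)-w^\dagger\|^2\ge\E\min\{\|z\|^2,M\}-M\iota\ge\tr G_S^{-1}-\frac{\E\|z\|^4}{M}-M\iota .
\]
The fourth moment is bounded uniformly in $q$. Let $\sigma\to0$ and then $M\to\infty$.
\end{proof}

Together, the two lemmas determine the loss of the optimal network.

\begin{theorem}\label{thm:bayes}
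Let $\mu$ be any probability measure on $W_p$.
\begin{enumerate}
\item[(i)] If $N\ge(p2^{p-1}+2)(2p+3)$, then $\mathcal L_N^*\le\sigma^2(V_q+o(1))$. For a spike-and-slab prior, both $\mathcal L_N^*$ and the Bayes risk $\inf_f\E\|f(m)-w^\dagger\|^2$ equal $\sigma^2(V_q+o(1))$.
\item[(ii)] Suppose that $\|K\|\,\|(K_S^{p,q_*})^{-1}\|\le\varkappa$ almost surely, with $\varkappa>1$. For every fixed $n\ge1$ and $N\ge(n+2)(2p+3)$,
\[
\mathcal L_N^*\le\sigma^2\big(V_q+4e^{-4n/\sqrt\varkappa}\tr G^{-1}+o(1)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Lemma \ref{lem:upper} to $F(x)=\prod_S\det(I-xG_S^{-1})$, where $S$ runs over the nonempty subsets of $\{1,\dots,p\}$. This polynomial has degree $p2^{p-1}$ and annihilates every $G_S$. Its roots are at least the smallest eigenvalue of $K^{p,q_*}$ on $W_p$. The second assertion follows from Lemma \ref{lem:lower}.

For (ii), the spectrum of $G_S$ lies almost surely in $[\|K\|/\varkappa,\|K\|]$. Let $F$ be the Chebyshev polynomial of degree $n$ for this interval, normalized by $F(0)=1$. Its roots lie in the interval, where $|F|\le2\big(\frac{\sqrt\varkappa-1}{\sqrt\varkappa+1}\big)^n\le2e^{-2n/\sqrt\varkappa}$.
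\end{proof}

This replaces the bound $O(\sigma^{2/3})$ of \cite[Proposition 4.3]{B}, at a depth independent of $\sigma$ and with no relation between $\sigma$ and $q$. By (ii), the constant $V_q+\tau$ is reached with $O(p\sqrt\varkappa\log(2+\tau^{-1}\tr G^{-1}))$ layers. The conditioning of the full matrix thus enters the depth only through a logarithm.

\begin{rem}
In the operator-based form the depth can also be made independent of the resolution. Suppose that $\mu$ is concentrated on a space $W_{p_0}$ made of entire subbands. The layer with $\alpha_n=\gamma_n=0$ and $\beta_n\Lambda_n=\mathbb P_{p_0}-I$ needs only $1\times1$ filters. Inserting it after every layer reproduces the network of resolution $p_0$. Hence Theorem \ref{thm:bayes} holds uniformly in $p\ge p_0$, with $p_0$ in place of $p$ and twice the depth.
\end{rem}

\section{The particular case of limited-angle CT}\label{sec:ct}

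Let $\Omega=(0,1)^2$ and $0<\Gamma<\pi/2$. The operator $A=R_\Gamma$ of \eqref{eq:radon} is compact and injective on $L^2(\Omega)$ \cite[Chapters II and IV]{Nat}, so all the previous results apply. We take the Haar basis, ordered so that its first $4^J$ elements span the functions that are constant on dyadic squares of side $2^{-J}$.

The depth $\log_a\delta$ in \eqref{eq:old} is logarithmic only for a fixed discretization. The next result shows what happens when the resolution increases as the noise decreases.

\begin{proposition}\label{prop:slow}
Let $u^\dagger\ne0$ have a finitely supported Haar sequence $w^\dagger$ and vanish near $\partial\Omega$. Fix $L\ge\|K\|$, $c_0>0$ and $0<\vartheta<1$. There is $c>0$ such that the following holds for small $\delta$. If $p\ge\delta^{-2}$, $0\le\alpha_n\le1/L$, $0\le\gamma_n\le c_0\delta$ and $\rho\le c_0\delta$, then, for every $q$ and every noise with $\|\epsilon\|\le\delta$,
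\[
\|w^{(N)}-w^\dagger\|\ge c\,\delta^{\vartheta/2}\qquad\text{for all }N\le\delta^{\vartheta-1}.
\]
\end{proposition}

The proof, given in Appendix \ref{app:B}, tests the iterates against a wave oscillating in an invisible direction. For these images, the number of layers that gives an error $O(\delta)$ uniformly in the resolution is as follows.

\begin{center}
\begin{tabular}{l|l|l}
\hline
Parameters & Depth & Reference\\
\hline
step $1/L$, constant threshold of order $\delta$ & $\delta^{-1+o(1)}$, sharp & Propositions \ref{prop:const}(i), \ref{prop:slow}\\
step $1/L$, varying thresholds & $O(\log(1/\delta))$ & Proposition \ref{prop:const}(ii)\\
varying steps and thresholds & $O(1)$ & Theorem \ref{thm:main}\\
\hline
\end{tabular}
\end{center}

\section{Conclusions}\label{sec:concl}

We have shown that step sizes and nonnegative thresholds suffice to remove the bias of soft thresholding exactly, for every compact injective operator. As a result, unrolled ISTA recovers sparse solutions with an essentially optimal constant, at a depth independent of the noise and of the discretization. The optimal $\Psi$DONet is asymptotically as accurate as the Bayes estimator for spike-and-slab priors.

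Two questions remain open. Lemma \ref{lem:poly} gives no bound on the degree of $R$, and a quantitative version for the Radon transform would make Theorem \ref{thm:main} effective. Moreover, our networks use long steps, and we do not know whether training finds parameters of this kind.

\appendix

\section{Proof of Proposition \ref{prop:const}}\label{app:A}

Let $D=K^{p,q}/L$, so that $0\le D\le I$. Since $A$ is injective, the union of the spaces $A^*Y_q$ with $q<\infty$ is dense in $\ell^2$. Hence there is $q_0$ such that, for each sign vector $s\in\{\pm1\}^S$, some $y_s\in Y_{q_0}$ satisfies $\|A^*y_s-s\|\le\frac18$. For $q\ge q_0$ and $h\in\ell^2$ we get
\[
\langle s,h\rangle=\langle s,\mathbb P_ph\rangle\le\tfrac18\|h\|+\|y_s\|\,\|A_{p,q}h\| .
\]
With $\kappa=\sqrt L\max_s\|y_s\|$, this yields
\begin{equation}\label{eq:cert}
\|\Pi_Sh\|_{\ell^1}\le\tfrac18\|h\|+\kappa\|D^{1/2}h\| .
\end{equation}

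Put $c=\max\{1,16\kappa^2\}$. The errors $h_n=w^{(n)}-w^\dagger$ are finitely supported and satisfy
\[
h_n=(I-D)h_{n-1}+g_n-\gamma_nz_n,\qquad g_n=\big(\eta+(K^{p,q}-Z_n)w^{(n-1)}\big)/L,
\]
where $\|z_n\|_{\ell^\infty}\le1$ and $z_n=\sign w^{(n)}$ on the support of $w^{(n)}$. Suppose that $\|h_{n-1}\|\le M$. Then $\|g_n\|\le\gamma_n/2$, and \eqref{eq:cert} gives
\[
\langle g_n-\gamma_nz_n,h_n\rangle\le2\gamma_n\|\Pi_Sh_n\|_{\ell^1}-\frac{\gamma_n}2\|h_n\|_{\ell^1}\le2\kappa\gamma_n\|D^{1/2}h_n\|-\frac{\gamma_n}4\|h_n\| .
\]
Moreover, $2\langle(I-D)h_{n-1},h_n\rangle\le\|h_{n-1}\|^2+\|h_n\|^2-\|D^{1/2}h_n\|^2$. Taking the inner product of the recursion with $2h_n$ and completing the square, we obtain
\begin{equation}\label{eq:rec}
\|h_n\|^2+\frac{\gamma_n}2\|h_n\|\le\|h_{n-1}\|^2+\frac c4\gamma_n^2 .
\end{equation}

In case (i), let $x_n=\|h_n\|/\gamma$. If $x_n\ge c$, then \eqref{eq:rec} gives $x_{n-1}^2\ge x_n^2+x_n/4\ge(x_n+\frac1{10})^2$. By induction, $x_n\le\max\{c,M/\gamma-n/10\}$. This preserves the bound $\|h_n\|\le M$ and proves the claim.

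In case (ii), let $x_n=\|h_n\|/\gamma_n$, with $\gamma_0=M/c$, so that $x_0\le c$. Suppose that $x_{n-1}\le c$. Then $\|h_{n-1}\|\le M$. Since $\gamma_n\ge a\gamma_{n-1}$, \eqref{eq:rec} gives
\[
x_n^2+x_n/2\le c^2/a^2+c/4=c^2+c/2 .
\]
Hence $x_n\le c$. Finally, $\gamma_N=\gamma$ for the stated values of $N$. \qed

\section{Proof of Proposition \ref{prop:slow}}\label{app:B}

Constants are independent of $\delta$, $p$, $q$ and $N$. The function $u^\dagger$ is a finite combination of indicators of dyadic squares, so $\partial_1\partial_2u^\dagger$ is a nonzero finite sum of point masses, with weights $a_j$ at distinct points $x_j$.

Choose a unit vector $\nu$ close to $(1,0)$ such that $\nu_1\nu_2\ne0$, the numbers $\nu\cdot x_j$ are distinct, and $\nu\cdot\omega>0$ for all the directions $\omega$ in \eqref{eq:radon}. For $k>0$,
\[
k^2|\nu_1\nu_2|\,|\widehat{u^\dagger}(k\nu)|=\Big|\sum_ja_je^{-ik\nu\cdot x_j}\Big| .
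\]
The mean square of the right-hand side over $[k_0,2k_0]$ tends to $\sum_ja_j^2>0$ as $k_0\to\infty$. So for small $\delta$ there is $k\in[\delta^{-\vartheta/4},2\delta^{-\vartheta/4}]$ with $|\widehat{u^\dagger}(k\nu)|\ge2c_1\delta^{\vartheta/2}$, where $c_1>0$.

Fix a real cutoff $\zeta\in C_c^\infty(\Omega)$ equal to one on the support of $u^\dagger$. Let $v$ be the real or the imaginary part of $\zeta(x)e^{ik\nu\cdot x}$, chosen so that $|\langle u^\dagger,v\rangle|\ge c_1\delta^{\vartheta/2}$. Integration by parts along each line gives $\|R_\Gamma v\|\le C_lk^{-l}$ for every $l$, and hence $\|R_\Gamma v\|\le C\delta$.

Let $J$ be the largest integer with $2^J\le1/\delta$, and let $y\in W_p$ consist of the first $4^J$ Haar coefficients of $v$. Since $|\nabla v|\le Ck$, each of the $3\cdot4^j$ wavelet coefficients of scale $j$ has modulus at most $Ck4^{-j}$. The discarded part of $v$ thus has norm at most $Ck\delta$. For small $\delta$ we conclude that
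\begin{equation}\label{eq:test}
\|y\|\le C,\qquad\|y\|_{\ell^1}\le CkJ,\qquad\|A_{p,q}y\|\le Ck\delta,\qquad|\langle w^\dagger,y\rangle|\ge c_1\delta^{\vartheta/2}.
\end{equation}

The maps $\Soft_{\gamma_n}$ and $I-\alpha_nK^{p,q}$ are nonexpansive, and $\|\Soft_{\gamma_n}w^\dagger-w^\dagger\|\le\gamma_n\sqrt{|S|}$. Therefore
\[
\|w^{(n)}-w^\dagger\|\le(1+C\delta)\|w^{(n-1)}-w^\dagger\|+C\delta,
\]
and the iterates are uniformly bounded for $n\le1/\delta$. Their increments are
\[
w^{(n)}-w^{(n-1)}=\alpha_nA_{p,q}^*(m-A_{p,q}w^{(n-1)})+\alpha_n(K^{p,q}-Z_n)w^{(n-1)}-\gamma_nz_n,\qquad\|z_n\|_{\ell^\infty}\le1 .
\]
By \eqref{eq:test}, the inner product of each increment with $y$ has modulus at most $CkJ\delta$. For $N\le\delta^{\vartheta-1}$ this gives
\[
|\langle w^{(N)},y\rangle|\le CJ\delta^{3\vartheta/4}=o(\delta^{\vartheta/2}).
\]
The first and last bounds in \eqref{eq:test} now imply $\|w^{(N)}-w^\dagger\|\ge c\,\delta^{\vartheta/2}$. \qed

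\end{document}
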